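# The Pole of the Inverse Gaussian Kernel Hazard Rate Estimator and the Number of Lifetimes Beyond It

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Inverse Gaussian (IG) kernel estimator of the hazard rate has a pole at a finite random time and is negative afterwards. We ask how many of the $n$ observed lifetimes lie beyond this pole. For every sample and every bandwidth $h$, their number $N_n$ is at most $6h$ times the total time on test, and the constant 6 is the best possible.

We then consider iid data satisfying the von Mises tail condition with index $\xi$, with $h\to0$ and $nh\to\infty$. For $-1/2<\xi<1$, the count is asymptotic to $3\mu nh$, where $\mu$ is the mean lifetime, and it fluctuates much less than a Poisson count. We find its limit law in all three bandwidth regimes. In the first of them, $N_n$ is the nearest integer to $3\mu nh$ with probability tending to one, apart from near ties. For $\xi<-1/2$ the pole lies outside the support with probability tending to one, and for $\xi>1$ the fluctuations are of Poisson order.

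**Keywords:** Inverse Gaussian kernel, hazard rate function, explosion time, total time on test, extreme value index, rigidity.

## 1. Introduction

A classical way to estimate a hazard rate is to divide a kernel estimate of the density by an estimate of the survivor function, see Watson and Leadbetter (1964). Lifetimes are positive, so the asymmetric kernels of Chen (2000) and Scaillet (2004) are natural candidates. Salha (2012) placed Scaillet's IG estimator $\hat f$ in the numerator and $\hat S(x)=1-\int_0^x\hat f$ in the denominator, and studied the ratio at a fixed point.

Salha and Rasheed (2017) compared this ratio with other kernel estimators. Igarashi and Kakizawa (2014) reformulated the IG density estimator to correct its behavior at the origin. Lafaye de Micheaux and Ouimet (2021) estimated the distribution function with asymmetric kernels directly, without integrating a density estimate. The most general hazard theory for such kernels that we know, by Breuil and Kaakaï (2025), treats the smoothed Nelson–Aalen estimator at fixed points and on compact intervals.

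It is well known that an asymmetric kernel estimator need not have total mass one, see Kokonendji and Somé (2015). For the IG kernel the mass is infinite. Hence $\hat S$ reaches zero at a finite time, where the estimated hazard explodes. This raises a question that, to our knowledge, has not been asked: *how many of the observed lifetimes outlive the survivor function that was estimated from them?*

Theorem 1 answers it with a sharp inequality valid for all data. Under the von Mises condition with $-1/2<\xi<1$, Theorem 2 gives the limit law of the count. Although the count tends to infinity, for small bandwidths it can be predicted to the nearest integer. Theorem 3 shows that both thresholds for $\xi$ are exact. The two critical values $\xi=-1/2$ and $\xi=1$ are not treated.

The work closest in method compares smoothed and unsmoothed empirical distributions. Csörgő and Horváth (1995) studied Bahadur–Kiefer representations for smoothed quantile processes. Hjort and Walker (2001) computed the mean and variance of the difference between the two distribution functions at a fixed point, and the small variance in our Gaussian regime has the same origin. Those results concern kernels of mass one. Here the level of the quantile is created by the excess mass of the kernel and moves into the tail, and the limit law may be discrete.

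## 2. Preliminaries

This section fixes the conditions, defines the pole, and evaluates the integrated kernel. The symbols $\phi$ and $\Phi$ denote the standard normal density and distribution function, and $C$ is a constant that may change between occurrences.

**Conditions**

1. $X_1,\dots,X_n$ are iid copies of $X>0$, with density $f$, survivor function $S$, hazard rate $r=f/S$ and right endpoint $b\le\infty$. On some interval $(b_0,b)$, the function $r$ is positive and continuously differentiable, and $(1/r)'(x)\to\xi\in\mathbb R$ as $x\uparrow b$.
2. The bandwidth $h=h_n$ is nonrandom, $h\to0$ and $nh\to\infty$.

Condition 1 is the von Mises condition, and $\xi$ is the extreme value index, see de Haan and Ferreira (2006). The exponential, gamma, Weibull and lognormal laws have $\xi=0$. A Pareto tail $x^{-\alpha}$ has $\xi=1/\alpha$, and a beta tail $(b-x)^\gamma$ has $\xi=-1/\gamma$. We write $\mu=EX$.

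**Definition of the explosion time**

Put
$$K(x,u)=\frac1{\sqrt{2\pi hu^3}}\exp\Big(-\frac{(u-x)^2}{2hx^2u}\Big),\qquad W(x,u)=\int_0^xK(y,u)\,dy .$$
The estimators of Salha (2012) are
$$\hat f(x)=\frac1n\sum_{i=1}^nK(x,X_i),\qquad \hat S(x)=1-\frac1n\sum_{i=1}^nW(x,X_i),\qquad \hat r(x)=\frac{\hat f(x)}{\hat S(x)}.$$

As $x\to\infty$, $K(x,u)$ tends to $(2\pi hu^3)^{-1/2}e^{-1/(2hu)}>0$. So $\hat S$ decreases strictly from $1$ to $-\infty$ and has a unique zero $T_n$, which we call the *explosion time*. Near it, $\hat r(x)\sim1/(T_n-x)$. Our object of study is
$$N_n=\#\{i:X_i>T_n\},$$
the number of observations at which the estimated hazard is negative.

We use the notation
$$\eta=\sqrt{hx},\qquad z=z(x,u)=\frac{u-x}{x\sqrt{hu}},\qquad \psi(z)=1\{z>0\}-\Phi(z),$$
and $D(x,u)=W(x,u)-1\{u\le x\}$. Then
$$n\hat S(x)=\#\{i:X_i>x\}-\sum_{i=1}^nD(x,X_i).\tag{1}$$

**Lemma 1.**

(i) If $u\ge x$, then $W(x,u)\le\frac12$. If $6hx<1$, then for all $u>0$,
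$$W(x,u)\le1+\frac{3hu}{1-6hx}.$$

(ii) If $hx\le1/20$, then
$$D(x,u)=\psi(z)-2\eta\phi(z)+3hu\,1\{u\le x\}+R,$$
where $|R|\le C\big(\eta^2e^{-z^2/4}+h^2u^2\,1\{u\le x\}\big)$ and $C$ is absolute.

**Proof.** Let $\varepsilon=\sqrt{hu}$ and $v=u/x=1+\varepsilon z$, and define
$$I_k=\int_z^\infty(1+\varepsilon w)^{-k}\phi(w)\,dw .$$
The substitution $y=u/(1+\varepsilon w)$ gives $W=I_2$. If $u\ge x$, then $z\ge0$ and $I_2\le I_0\le\frac12$.

Gaussian integration by parts, applied to $I_{k-1}-I_k=\varepsilon\int_z^\infty w(1+\varepsilon w)^{-k}\phi(w)\,dw$, yields
$$I_k=I_{k-1}-\varepsilon v^{-k}\phi(z)+k\varepsilon^2I_{k+1}.\tag{2}$$
Adding the cases $k=1,2$, we get
$$W=I_0-\varepsilon(v^{-1}+v^{-2})\phi(z)+\varepsilon^2(I_2+2I_3).\tag{3}$$

On the range of integration $1+\varepsilon w\ge v$, so $\varepsilon^2I_{k+1}\le\eta^2I_k$. Thus (2) implies $(1-k\eta^2)I_k\le I_{k-1}$. When $6\eta^2<1$, we have $(1-\eta^2)(1-2\eta^2)(1-3\eta^2)\ge1-6\eta^2$, and so $I_2,I_3\le1/(1-6\eta^2)$. Now (3) gives (i).

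For (ii), note that $\varepsilon=\eta\sqrt v$ and $\eta z=v^{1/2}-v^{-1/2}$. Hence $|\log v|\le\eta|z|$ and
$$|v^p-1|\le|p|\,\eta|z|\,e^{|p|\eta|z|}\qquad(p\in\mathbb R).\tag{4}$$
It follows that
$$\varepsilon(v^{-1}+v^{-2})\phi(z)=2\eta\phi(z)+O(\eta^2e^{-z^2/4}).$$
When $\eta^2\le1/20$, the recursive inequality gives $I_k\le2I_0$ for $k\le4$. Then (2) and (4) give
$$|I_k-I_0|\le C(\eta e^{-z^2/3}+\varepsilon^2I_0)\qquad(k=2,3).$$
Finally, $I_0=1\{u\le x\}+\psi(z)$ and $|\psi(z)|\le e^{-z^2/2}$. Substituting these facts in (3) proves (ii). ∎

By Lemma 1(i), and because $K$ is bounded when its first argument stays in a compact subset of $(0,\infty)$, $W(x,\cdot)$ is bounded for each $x$. Therefore $E\hat S$ is finite and continuous, and it decreases strictly from $1$ to $-\infty$. We denote its zero by $t_h$ and put
$$c_n=nS(t_h).$$

## 3. Main Results

We begin with an inequality that needs neither Condition 1 nor Condition 2. In particular, the bandwidth may depend on the data.

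**Theorem 1.** For all positive numbers $X_1,\dots,X_n$ and $h$,
$$N_n\le6h\sum_{i=1}^n\min(X_i,T_n)\le6h\sum_{i=1}^nX_i .$$
For every $C_0<6$ and $m\ge1$, there are data and a bandwidth for which $N_n\ge m$ and $N_n>C_0h\sum X_i$.

**Proof.** If $6hT_n\ge1$, then $N_n\le6hT_nN_n$, and the inequality follows. Otherwise Lemma 1(i) gives
$$0=\sum_{i=1}^n\big(1-W(T_n,X_i)\big)\ge\frac{N_n}2-\frac{3h}{1-6hT_n}\sum_{X_i\le T_n}X_i .$$
Multiplying by $2(1-6hT_n)$, we obtain
$$N_n\le6hT_nN_n+6h\sum_{X_i\le T_n}X_i,$$
which is the claim.

For sharpness, put $m$ observations at $2$ and $n-m$ at $1$. Take $h=(1+\delta)m/(6n)$ with $\delta>0$, and let $n\to\infty$. By Lemma 1(ii), $D(2,2)\to-\frac12$ and $D(2,1)=3h+O(h^2)$. So (1) gives $n\hat S(2)\to-\delta m/2<0$. Thus $N_n\ge m$ for large $n$, while $h\sum X_i\to(1+\delta)m/6$. It remains to choose $\delta$ small. ∎

The function $\tilde f=\hat f\,1_{[0,T_n]}$ is a probability density, and its hazard rate on $(0,T_n)$ is exactly $\hat r$. The next result bounds the cost of this truncation, by the exchangeability argument familiar from conformal prediction.

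**Corollary 1.** Let $X_1,\dots,X_{n+1}$ be iid with any density $f$ on $(0,\infty)$ having finite mean $\mu$, and let $h$ be nonrandom. Then
$$P(X_{n+1}>T_n)\le6\mu h+\frac1{n+1}$$
and
$$E\int|\tilde f-f|\le2E\int(f-\hat f)_++12\mu h+\frac2{n+1}.$$

**Proof.** Put $A=1+6h\sum_{i\le n+1}X_i$. If $X_{n+1}>T_n$, then by Theorem 1 its rank from the top among the $n+1$ values is at most $N_n+1\le A$. At most $A$ of the values have such a rank, and $A$ is symmetric in them. So the probability is at most $EA/(n+1)$.

The second bound follows from
$$\int|\tilde f-f|=2\int(f-\tilde f)_+\le2\int(f-\hat f)_++2S(T_n).\qquad∎$$

For the limit theory we need some standard consequences of Condition 1. Write $a=1/r$, $\Lambda=-\log S$ and $\xi_+=\max(\xi,0)$. The function $a$ is Lipschitz near $b$.

If $b=\infty$, then $a(x)/x\to\xi\ge0$. If $b<\infty$, then $a(b-)=0$ because $\int^br=\infty$, and so $a(x)/(b-x)\to-\xi\ge0$. In both cases, as $x\uparrow b$,
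$$\frac{d\log a}{d\Lambda}=a'\to\xi,\qquad\frac{d\log x}{d\Lambda}=\frac ax\to\xi_+ .\tag{5}$$
Consequently
$$a(x)=S(x)^{-\xi+o(1)},\qquad x=S(x)^{-\xi_++o(1)}.\tag{6}$$
If $\xi<1$, choose $\xi'\in(\xi_+,1)$. By (5), $u\le x(S(x)/S(u))^{\xi'}$ for $x<u<b$ and $x$ near $b$. Integration gives $\mu<\infty$ and
$$E[X;X>x]=O(xS(x)).\tag{7}$$

Until Theorem 3 we assume Conditions 1 and 2 with $-1/2<\xi<1$. Define $q$, $\rho$ and $\lambda_n$ by
$$S(q)=3\mu h,\qquad\rho=r(q)\sqrt{hq^3},\qquad\lambda_n=3\mu nh\rho=nf(q)\sqrt{hq^3}.$$
Thus $\lambda_n$ is approximately the expected number of observations in one kernel standard deviation at $q$. By (6),
$$\rho=h^{\kappa+o(1)},\qquad\kappa=\tfrac12\min(1-\xi,\,1+2\xi)>0.\tag{8}$$

Let $J=\{x:|S(x)/S(q)-1|\le\frac12\}$. By (5), $x\asymp q$ and $a(x)\asymp a(q)$ on $J$, and both ratios tend to one if $S(x)/S(q)\to1$. Since $\eta=r(x)\sqrt{hx^3}\cdot a(x)/x$, we have on $J$
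$$\eta=O(\rho),\qquad h=O(\rho^2),\qquad f(x)\sqrt{hx^3}\asymp h\rho.\tag{9}$$

**Lemma 2.** Let $Z=z(x,X)$ and $B(x)=ED(x,X)$. The following hold uniformly for $x\in J$.

(i) $Eg(Z)=f(x)\sqrt{hx^3}\int_{\mathbb R}g+O(h\rho^2)$, uniformly over measurable $g$ with $|g(z)|\le e^{-z^2/4}$.

(ii) $B(x)=3\mu h+O(h\rho^2)$ and $B'(x)=O(\rho f(x))$.

(iii) $E\big(D(x,X)-\psi(Z)\big)^2=O(h\rho^2)$.

Moreover, $t_h\in J$ for small $h$, and
$$c_n=nB(t_h)=3\mu nh+O(\lambda_n\rho).\tag{10}$$

**Proof.** Put $\ell=\log(1/h)$, so that $\rho\ell\to0$ by (8). The inverse of $u\mapsto z(x,u)$ is
$$u(z)=x\exp\big(2\operatorname{arsinh}(\eta z/2)\big).$$
For $|z|\le\ell$ it satisfies
$$u'(z)=\sqrt{hx^3}\,\big(1+O(\rho|z|)\big),\qquad|u(z)-x|=O(a(x)\rho|z|)=o(a(x)).$$
Since $a(x)=O(\min(x,b-x))$, these points remain in $(b_0,b)$, and $a(u)\sim a(x)$ there. Now $(\log f)'=-(1+a')/a$, so $f(u(z))=f(x)(1+O(\rho|z|))$.

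Hence $Z$ has density $f(x)\sqrt{hx^3}\,(1+O(\rho|z|))$ on $[-\ell,\ell]$. Outside this interval, $|g|\le e^{-\ell^2/4}=o(h^3)$. Together with (9), this proves (i).

Next take expectations in Lemma 1(ii). Since $\int\psi=0$, part (i) shows that $E\psi(Z)$ and $\eta E\phi(Z)$ are $O(h\rho^2)$. By (7) and (9),
$$hE[X;X>x]=O(h^2x)=O(h\rho^2),\qquad h^2E[X^2;X\le x]\le\mu h^2x=O(h\rho^2).$$
These bounds give the expansion of $B$. Squaring the expansion of $D-\psi$, they also give (iii).

Further, $B'=E\hat f-f$ and $K(x,u)=(hx^3)^{-1/2}v^{-3/2}\phi(z)$. By (4), $v^{-3/2}\phi(z)=\phi(z)+O(\eta e^{-z^2/4})$. So (i) and (9) give $E\hat f(x)=f(x)(1+O(\rho))$, which completes (ii).

Finally, $E\hat S=S-B$ by (1). By (ii), this function has opposite signs at the two ends of $J$. Therefore $t_h\in J$ and $S(t_h)=B(t_h)$, which is (10). ∎

To describe the limits, let $\Pi_\lambda$ be a Poisson process of rate $\lambda$ on $\mathbb R$, and put
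$$Y_\lambda=\sum_{z\in\Pi_\lambda}\psi(z).$$
The sum converges absolutely, and
$$Ee^{\mathrm i\omega Y_\lambda}=\exp\Big(\lambda\int(e^{\mathrm i\omega\psi}-1)\Big).$$
The law of $Y_\lambda$ has no atoms. Indeed, given all the other points, the first positive point is uniform on an interval where $\psi$ is strictly monotone. Its support is unbounded, as for every nondegenerate infinitely divisible law. Two integrations by parts give
$$\sigma^2:=\int\psi^2=4\int_0^\infty z\phi(z)(1-\Phi(z))\,dz=\frac{\sqrt2-1}{\sqrt\pi}.$$

The next lemma evaluates $\hat S$ at an order statistic rather than at $T_n$. This reduces the problem to sums of conditionally independent variables.

**Lemma 3.** Let $k=k_n$ be integers with $k=c_n+O(\sqrt{c_n})$. Let $X_{[k]}$ be the $k$-th largest observation, and put
$$\Delta_n=\frac12+\sum_{i=1}^nD(X_{[k]},X_i)-c_n .$$
Then, almost surely,
$$N_n\ge k\iff\Delta_n>k-\tfrac12-c_n.\tag{11}$$
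Moreover:

(i) if $\lambda_n\to0$, then $\Delta_n\xrightarrow{p}0$;

(ii) if $\lambda_n\to\lambda\in(0,\infty)$, then $\Delta_n\xrightarrow{d}Y_\lambda$;

(iii) if $\lambda_n\to\infty$, then $\Delta_n/\sqrt{\lambda_n}\xrightarrow{d}N(0,\sigma^2)$.

**Proof.** We have $N_n\ge k$ exactly when $\hat S(X_{[k]})<0$. So (11) follows from (1).

Write $c=c_n$, and note that $c\to\infty$ and $\lambda_n\sim c\rho$. The variable $S(X_{[k]})$ is a uniform order statistic with mean $k/(n+1)$ and variance at most $k/n^2$. Hence $nS(X_{[k]})=c+O_p(\sqrt c)$. It is therefore enough to prove the limits conditionally on $X_{[k]}=x$, for every nonrandom sequence $x=x_n$ with $nS(x)=c+O(\sqrt c)$.

Under this conditioning, the other observations can be labeled as independent variables $U_1,\dots,U_{n-1}$. Of these, $k-1$ have the law of $X$ given $X>x$, and $n-k$ have the law of $X$ given $X\le x$. For any bounded function $H$,
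$$\sum_jEH(U_j)=n\big(1+O(c^{-1/2})\big)E[H(X);X>x]+n\big(1+O(\sqrt c/n)\big)E[H(X);X\le x].\tag{12}$$

Take $H=D(x,\cdot)$. Lemmas 1(ii) and 2(i) give $E[|H(X)|;X>x]=O(h\rho)$ and $E|H(X)|=O(h)$. Thus, using (9),
$$\sum_jED(x,U_j)=nB(x)+O(\rho\sqrt c+h\sqrt c)=nB(x)+O(\sqrt{\lambda_n\rho}).$$
Also, by Lemma 2(ii) and (10),
$$|nB(x)-c|\le C\rho\,n|S(x)-S(t_h)|=O(\rho\sqrt c)=O(\sqrt{\lambda_n\rho}).$$

Put $Z_j=z(x,U_j)$. By Lemma 2(iii) and (12), the variance of $\sum_j(D(x,U_j)-\psi(Z_j))$ is $O(\lambda_n\rho)$. The point $x$ itself contributes $D(x,x)=-\frac12+O(\rho)$. Combining these facts,
$$\Delta_n=\sum_j\big(\psi(Z_j)-E\psi(Z_j)\big)+O_p\big(\rho+\sqrt{\lambda_n\rho}\big).\tag{13}$$

For any fixed $g$ with $|g(z)|\le Ce^{-z^2/4}$, Lemma 2(i) and (12) give
$$\sum_jEg(Z_j)=\lambda_n\Big(\int g+o(1)\Big),\qquad\max_jE|g(Z_j)|=O(\rho).\tag{14}$$
In particular, $\sum_j(E\psi(Z_j))^2=O(\lambda_n\rho)$, so the sum in (13) has variance $\lambda_n(\sigma^2+o(1))$. This proves (i). The summands are bounded, so Liapounov's theorem proves (iii).

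In case (ii), the centering $\sum_jE\psi(Z_j)$ tends to $\lambda\int\psi=0$. Put $w_j=E(e^{\mathrm i\omega\psi(Z_j)}-1)$. By (14), $\max|w_j|\to0$ and $\sum|w_j|=O(1)$. Hence
$$\prod_j(1+w_j)=\exp\Big(\sum_jw_j+o(1)\Big)\to Ee^{\mathrm i\omega Y_\lambda}.\qquad∎$$

We can now give the law of the number of lifetimes beyond the pole.

**Theorem 2.** Suppose that Conditions 1 and 2 hold with $-1/2<\xi<1$.

(i) We have
$$P\big(|N_n-3\mu nh|\le\tfrac12+\delta\big)\to1\quad\text{for every }\delta>0$$
if and only if $\lambda_n\to0$.

(ii) If $\lambda_n\to\lambda\in(0,\infty)$, then the total variation distance between the law of $N_n$ and the law of the nearest integer to $3\mu nh+Y_\lambda$ tends to zero.

(iii) If $\lambda_n\to\infty$, then
$$\frac{N_n-c_n}{\sqrt{\lambda_n}}\xrightarrow{d}N\Big(0,\frac{\sqrt2-1}{\sqrt\pi}\Big).$$
Here $c_n=3\mu nh(1+O(\rho^2))$, and $c_n$ may be replaced by $3\mu nh$ if $nh\rho^3\to0$.

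**Proof.** When $\lambda_n$ is bounded, (10) shows that $c_n-3\mu nh\to0$.

Suppose that $\lambda_n\to0$. If $k$ is the smallest integer above $c_n+\frac12+\delta$, then (11) and Lemma 3(i) give
$$P(N_n\ge k)\le P(\Delta_n>\delta)\to0.$$
If $k$ is the smallest integer not below $c_n-\frac12-\delta$, they give
$$P(N_n\ge k)\ge P(\Delta_n>-\delta)\to1.$$
This proves sufficiency in (i).

For (ii), fix an integer $j$ and take $k=\lfloor c_n\rfloor+j$. The law of $Y_\lambda$ is continuous, so the distribution functions in Lemma 3(ii) converge uniformly. By (11),
$$P(N_n\ge k)-P\big(3\mu nh+Y_\lambda>k-\tfrac12\big)\to0.$$
Thus the difference of the point probabilities at $\lfloor c_n\rfloor+j$ tends to zero for each $j$. The comparison laws, shifted by $\lfloor c_n\rfloor$, are tight, and (ii) follows.

For (iii), fix $y$ and take $k=\lfloor c_n+y\sqrt{\lambda_n}\rfloor+1$. Then (11) and Lemma 3(iii) give
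$$P(N_n>c_n+y\sqrt{\lambda_n})\to1-\Phi(y/\sigma).$$
The statements about the centering follow from (10).

Finally, if $\lambda_n\not\to0$, then (ii) or (iii) applies along a subsequence. Since $Y_\lambda$ has unbounded support, the property in (i) fails in either case. ∎

In case (i), $N_n$ equals the nearest integer to $3\mu nh$ with probability tending to one, provided that $3\mu nh$ stays a fixed distance from the half-integers. Passing to subsequences, we see that for every bandwidth satisfying Condition 2,
$$N_n=c_n+o_p(\sqrt{c_n}).\tag{15}$$
By contrast, the number of observations beyond the nonrandom point $t_h$ has standard deviation asymptotic to $\sqrt{c_n}$. The explosion time therefore moves so as to cancel the sampling noise. Its own law follows from this cancellation.

**Corollary 2.** Under the assumptions of Theorem 2,
$$\sqrt{3\mu nh}\;r(t_h)\,(T_n-t_h)\xrightarrow{d}N(0,1).$$

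**Proof.** Fix $y$, and put $x=t_h+y\,a(t_h)/\sqrt{c_n}$ and $M=\#\{i:X_i>x\}$. Since $a$ is Lipschitz, $nS(x)=c_n-y\sqrt{c_n}+o(\sqrt{c_n})$. The variable $M$ is binomial, so $(M-c_n)/\sqrt{c_n}\xrightarrow{d}N(-y,1)$. Now
$$\{M<N_n\}\subset\{T_n\le x\}\subset\{M\le N_n\},$$
and (15) gives $P(T_n\le x)\to\Phi(y)$. ∎

Our last theorem describes what happens on the other side of each threshold for $\xi$. Let $K_1$ and $W_1$ denote $K$ and $W$ with $h=1$. For $0<\alpha<1$, define
$$g_s(y)=1-W_1(s,y),\qquad\nu(dy)=\alpha y^{-\alpha-1}dy,\qquad G(s)=\int_0^\infty g_s\,d\nu .$$

**Theorem 3.** Suppose that Conditions 1 and 2 hold.

(i) If $\xi<-1/2$, then $P(N_n=0)\to1$ and
$$\frac{T_n-b}{\sqrt{b^3h\log(1/h)}}\xrightarrow{p}\sqrt{2+1/\xi}.$$

(ii) If $\xi>1$ and $\alpha=1/\xi$, then $G$ has a unique zero $\tau$, and $hT_n\xrightarrow{p}\tau$. Moreover, $c_n\sim\tau^{-\alpha}nS(1/h)$ and
$$\frac{N_n-c_n}{\sqrt{c_n}}\xrightarrow{d}N(0,V),\qquad V=\tau^\alpha\int_0^\infty\big(1\{y>\tau\}-\theta g_\tau(y)\big)^2\nu(dy)>0,$$
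where $\theta=\alpha\tau^{-\alpha-1}/|G'(\tau)|$.

**Proof.** (i) Here $b<\infty$. With $\gamma=-1/\xi\in(0,2)$, relation (6) gives $S(b-y)=y^{\gamma+o(1)}$ as $y\downarrow0$. Fix $\beta>0$, and put
$$\ell=\log(1/h),\qquad x=b+\beta\sqrt{b^3h\ell},\qquad Z_i=z(x,X_i).$$

The function $z(x,\cdot)$ is increasing. It equals $-(\beta+o(1))\sqrt\ell$ uniformly on $[b-\sqrt h,b]$, and it is at most $-\ell/C$ at $b-\sqrt h\,\ell$. In particular, the remainder in Lemma 1(ii) is $o(h)$ uniformly for $u\le b$. Hence (1) gives
$$\hat S(x)=A-3\mu h+o_p(h),\qquad A=\frac1n\sum_i\big(\Phi(Z_i)+2\eta\phi(Z_i)\big).$$

Splitting the expectation at $b-\sqrt h\,\ell$, we obtain
$$EA\le CEe^{-Z_1^2/2}\le h^{(\beta^2+\gamma)/2+o(1)}.$$
So if $\beta^2>2-\gamma$, then $P(\hat S(x)<0)\to1$.

For the other direction, the number of observations in $[b-\sqrt h,b]$ has mean $nh^{\gamma/2+o(1)}\to\infty$. It exceeds half its mean with probability tending to one. Each of these observations has $\Phi(Z_i)=h^{\beta^2/2+o(1)}$, so on this event $A\ge h^{(\beta^2+\gamma)/2+o(1)}$. Thus, if $\beta^2<2-\gamma$, then $P(\hat S(x)>0)\to1$. This locates $T_n$, and it shows that $P(T_n>b)\to1$.

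(ii) The representation $W=I_2$ shows that $W(x,u)=W_1(hx,hu)$. For $s$ in a compact subset of $(0,\infty)$,
$$|g_s(y)|+|\partial_sg_s(y)|+|\partial_s^2g_s(y)|\le C\min(y,1).\tag{16}$$
For the derivatives, this follows from the formula for $\partial_sg_s(y)=-K_1(s,y)$. For $g_s$, it follows from Lemma 1(ii) at $s=1/20$ and integration in $s$.

Hence $G$ is continuously differentiable, with $G'<0$. By Fatou's lemma, $\limsup_{s\to\infty}G'(s)<0$. By Lemma 1(i), $G(s)\ge\frac12s^{-\alpha}-O(s^{1-\alpha})$ as $s\downarrow0$. So $G$ has a unique zero $\tau$.

Put $p=S(1/h)=h^{\alpha+o(1)}$, so that $np\to\infty$. Let $\nu_h$ be the law of $hX$ divided by $p$. Since $xr(x)\to\alpha$, the function $S$ is regularly varying with index $-\alpha$, and the density of $\nu_h$ converges locally uniformly to that of $\nu$. Karamata's theorem gives $E\min(X,x)\sim xS(x)/(1-\alpha)$. Therefore, by Scheffé's lemma,
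$$\min(y,1)\,\nu_h(dy)\to\min(y,1)\,\nu(dy)\quad\text{in total variation.}$$

Define
$$\hat G(s)=\frac{\hat S(s/h)}p=\frac1{np}\sum_ig_s(hX_i).$$
By (16), the means of $\hat G(s)$ and $\hat G'(s)$ tend to $G(s)$ and $G'(s)$, and their variances are $O(1/(np))$. Also, $\hat G''$ is $O_p(1)$ uniformly on compact sets.

By monotonicity, $hT_n\xrightarrow{p}\tau$ and $s_h:=ht_h\to\tau$. This gives the asymptotic form of $c_n$. Since $E\hat G(s_h)=0$, we have $\hat G(s_h)=O_p((np)^{-1/2})$, and the mean value theorem yields
$$hT_n-s_h=\frac{\hat G(s_h)}{|G'(\tau)|}+o_p\big((np)^{-1/2}\big).$$

For fixed $L$, the interval $|s-s_h|\le L(np)^{-1/2}$ contains on average $O(\sqrt{np})$ of the points $hX_i$. Condition on their number and apply the Kolmogorov–Smirnov bound. The centered counting process then oscillates by $O_p((np)^{1/4})$ on this interval. Consequently
$$\begin{aligned}N_n&=\#\{i:hX_i>s_h\}-np\,\alpha\tau^{-\alpha-1}(hT_n-s_h)+o_p(\sqrt{np})\\&=\sum_i\big(1\{hX_i>s_h\}-\theta g_{s_h}(hX_i)\big)+o_p(\sqrt{np}).\end{aligned}$$

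The summands are iid and bounded, with mean $c_n/n$ and variance asymptotic to $p\tau^{-\alpha}V$. Liapounov's theorem gives the normal limit. Finally, $V>0$ because $g_\tau$ is continuous and the indicator has a jump. ∎

## 4. Bandwidth selection

Theorem 1 gives a guarantee that can be checked from the data. If $\bar X$ is the sample mean and
$$h\le\frac{\delta}{6\bar X},$$
then at most a fraction $\delta$ of the sample lies beyond the pole, whatever the distribution and however $h$ was chosen.

Under Condition 1 with $-1/2<\xi<1$, no bandwidth satisfying Condition 2 avoids the pole, because $N_n/(3\mu nh)\xrightarrow{p}1$. For $h=n^{-\beta}$ with $0<\beta<1$, relation (8) gives
$$\lambda_n=n^{1-\beta(1+\kappa)+o(1)}.$$
So the rounding law of Theorem 2(i) holds when $\beta>1/(1+\kappa)$, and the Gaussian law holds when $\beta<1/(1+\kappa)$. For $\xi=0$ the dividing exponent is $2/3$.

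For example, exponential lifetimes have
$$\lambda_n=3n\Big(\mu h\log\frac1{3\mu h}\Big)^{3/2}.$$
The intermediate law of Theorem 2(ii) then occurs for $h$ of order $n^{-2/3}/\log n$. The bandwidth $h=n^{-3/4}$ satisfies the conditions of Salha (2012), and for it $N_n$ lies within $\frac12+o_p(1)$ of $3\mu n^{1/4}$.

The usual bandwidth $h\asymp n^{-2/5}$ is always in the Gaussian regime when $-1/2<\xi<1$. It produces a negative hazard estimate at a number of observations of order $n^{3/5}$. For exponential lifetimes, this number fluctuates on the scale $n^{1/5}(\log n)^{3/4}$, whereas a Poisson count of the same size fluctuates on the scale $n^{3/10}$.

## 5. Conclusion

Up to its explosion time, the IG kernel hazard estimator is the hazard rate of a genuine lifetime distribution. The number of observations beyond that time obeys a sharp inequality, with constant 6, for every sample.

Under Conditions 1 and 2 with $-1/2<\xi<1$, the asymptotic constant is 3. The count is then deterministic up to rounding, a rounded Poisson functional, or Gaussian, according to the number of observations in one kernel width at the pole. For $\xi<-1/2$ the pole passes beyond the support, and for $\xi>1$ the count recovers fluctuations of Poisson order. The two critical indices, censored data, and limit laws for data-driven bandwidths remain open.
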